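\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\PLTL}{\ensuremath{\mathrm{PLTL}_f}\xspace}
\newcommand{\PLTLp}{\ensuremath{\mathrm{PLTL}_f^{+}}\xspace}
\newcommand{\ET}{\textsc{ExpTime}\xspace}
\newcommand{\ES}{\textsc{ExpSpace}\xspace}
\newcommand{\prob}[1]{{\circledcirc}_{#1}}
\newcommand{\PP}[1]{\mathsf{P}_{#1}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\U}{\mathbin{U}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\pend}{\mathsf{pend}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\van}{\mathsf{van}}
\newcommand{\dep}{\mathsf{dep}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\lost}{\mathsf{lost}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
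\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{Nested Trace Probabilities over Finite Trees:\\
Satisfiability with One, Two and Three Pending Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \PLTL of Maggi, Montali and Pe\~naloza describes uncertain processes
through finite probabilistic trees. They showed that its satisfiability problem
is \ET-hard and decidable in exponential space. Its probabilities, however,
refer to a single step. We add thresholds on the probability of until events
along whole traces, with unrestricted negation and nesting. We classify
satisfiability over finite trees by the \emph{dimension} of a formula, which
counts the events that can be pending at the same time. The fragment of
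dimension at most one is strictly more expressive than \PLTL and is
\ET-complete. Dimension two is decidable in exponential space. Dimension three
is undecidable, even with three fixed reachability events.
\end{abstract}

\section{Introduction}

Processes such as the handling of an order or the execution of a plan stop after
an unknown number of steps, and linear temporal logic on finite traces (De
Giacomo and Vardi 2013) is a standard language for specifying them. To account
for uncertain outcomes, Maggi, Montali and Pe\~naloza (2020) introduced \PLTL,
whose models are finite trees with probabilities on their edges. Their main
theorem decides satisfiability in exponential space, and in exponential time if
the number of probabilistic subformulas is bounded. They also prove that the
problem is \ET-hard.

The probabilistic constructor of \PLTL looks one step ahead. For logics of this
kind, exponential time bounds are known in great generality. They cover the
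two-valued probabilistic $\mu$-calculus (C\^{\i}rstea, Kupke and Pattinson 2011;
see also Liu et al.\ 2015), even with polynomial inequalities (Hausmann and
Schr\"oder 2024). We therefore regard the bare \ET bound for \PLTL as
essentially known. What these logics cannot say is that, whenever a parcel is at
the depot, it will eventually be delivered with probability at least $0.95$.
This needs the path probabilities of PCTL (Hansson and Jonsson 1994), whose
satisfiability problem over Markov chains is undecidable (Chodil and Ku\v{c}era
2024). The decidable fragments that we know of admit only the thresholds $0$ and
$1$ (Br\'azdil et al.\ 2008), bound the time horizon (Chakraborty and Katoen
2016), or restrict the nesting of operators (K\v{r}et\'{\i}nsk\'y and Rotar
2018; Chodil and Ku\v{c}era 2021).

We show that over finite trees all three restrictions can be traded for a
different one. We add the quantitative until operator of PCTL to \PLTL and call
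the result \PLTLp. The \emph{dimension} of a formula is the largest number of
its until events that can be undecided at one node. It is at most the number of
distinct events, however many thresholds are placed on them and wherever these
occur. Formulas of \PLTL have dimension zero.

Our first contribution is an algorithm that decides satisfiability in dimension
at most one in time $2^{O(n)}\poly(|\phi|)$, where $n$ is the number of
subformulas. Compared with the theorem of Maggi et al., this lowers the bound
from \ES to \ET, and it does so for a logic that expresses properties beyond the
one-step calculi above. The algorithm also yields the exact range of
probabilities that an event takes in the models of a formula. Our second
contribution is that exponential space, the original bound for dimension zero,
suffices for dimension two. Our third is that dimension three is undecidable.
Thus satisfiability in dimension $d$ is decidable exactly if $d\le2$.

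Several tools come from earlier work. Fixpoint equations over convex sets are
standard for multi-objective stochastic games (Chen et al.\ 2013). Brenguier and
Forejt (2016) decide stopping games with two objectives by showing that the
solutions are polygons and then using real arithmetic. Basu et al.\ (2026)
describe least solutions of systems built from mixtures and unions of convex
sets. Our systems also contain intersections with half-spaces, they have no
stopping property, and their solutions need not be closed. In dimension one they
resemble the interval constraints of Su and Wagner (2005), and we handle
polytopes of distributions by duality as Puggelli et al.\ (2013) do. In
dimension two we use template invariants (Sankaranarayanan, Sipma and Manna
2005), whose existence is decidable once their size is bounded (Monniaux 2019).
The new step is that small templates always suffice. In dimension three we
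borrow the idea of placing configurations in convex position, so that mixing
cannot corrupt them, from Chodil and Ku\v{c}era (2024) and from Monniaux (2019),
who uses a parabola.

Appendix A contains all proofs, and Appendix B works through an example.

\section{Preliminaries}

We fix notation and state the external results used later.

\smallskip\noindent\textbf{Interpretations.}
The root of a tree $T\subseteq\mathbb{N}^*$ is $\varepsilon$, and the children
of $w$ are the nodes $wi\in T$. A node with children is \emph{inner}. As in
Maggi et al.\ (2020), an \emph{interpretation} $I=(T,\cdot^I,P)$ consists of a
finite tree $T$, a set $w^I$ of propositional variables for each node $w$, and a
map $P:T\setminus\{\varepsilon\}\to[0,1]$ with $\sum_{wi\in T}P(wi)=1$ for each
inner node $w$. Children of probability zero are allowed.

\smallskip\noindent\textbf{Convex Sets.}
Convex sets are not assumed to be closed. In particular, an interval or segment
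may contain or omit each endpoint. For a bounded set $C\subseteq\RR^2$ let
$h_C(\theta)=\sup_{x\in C}\theta\cdot x$, with $h_\emptyset=-\infty$. By the
separation theorem, for disjoint non-empty convex sets $C,C'\subseteq\RR^2$
there is $\eta\ne0$ with $\eta\cdot x\le\eta\cdot x'$ for all $x\in C$ and
$x'\in C'$.

\smallskip\noindent\textbf{Linear and Real Arithmetic.}
Rational linear programs can be solved in polynomial time, and so can systems
that mix strict and weak linear inequalities (Schrijver 1986). Let $\Psi$ be a
Boolean combination of polynomial inequalities of bounded degree with rational
coefficients. The truth of $\exists\bar x\,\forall\bar y\,\Psi$ over $\RR$ is
decidable in space polynomial in the length of the sentence (Renegar 1992).

\section{The Probabilistic Temporal Logic \PLTLp}

Let $a$ range over propositional variables, $p$ over rationals in $[0,1]$
written in binary, and $\bowtie$ over $\{\le,\ge,<,>\}$. The formulas of \PLTLp
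are
\[
\varphi::=\top\mid a\mid\neg\varphi\mid\varphi\land\varphi\mid\nxt\varphi\mid
\varphi\U\varphi\mid\prob{\bowtie p}\varphi\mid
\PP{\bowtie p}[\varphi\U\varphi].
\]
Without the last constructor, this is \PLTL. We call $E=[\alpha\U\beta]$ an
\emph{event}. Variables and Boolean connectives have their usual meaning, and
\begin{itemize}
\item $I,w\models\nxt\varphi$ iff $w$ is inner and all its children satisfy
$\varphi$;
\item $I,w\models\varphi\U\psi$ iff $w$ satisfies $\psi$, or $w$ satisfies
$\varphi$ and $\nxt(\varphi\U\psi)$;\footnote{The clause displayed by Maggi et
al.\ lets the second alternative hold vacuously at a leaf, whereas their proofs
exclude this. We follow the proofs. The other reading is definable as
$\varphi\U(\psi\lor(\varphi\land\neg\nxt\top))$.}
\item $I,w\models\prob{\bowtie p}\varphi$ iff
$\sum_{wi\in T,\;I,wi\models\varphi}P(wi)\bowtie p$;
\item $I,w\models\PP{\bowtie p}E$ iff $\Pr(w,E)\bowtie p$.
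\end{itemize}
Here $\Pr(w,[\alpha\U\beta])$ is the total probability of the branches from $w$
that reach a $\beta$-node through $\alpha$-nodes. Formally,
\[
\Pr(w,E)=\begin{cases}
1&\text{if }I,w\models\beta,\\
\sum_{wi\in T}P(wi)\Pr(wi,E)&\text{if $w$ is inner and }
   I,w\models\alpha\land\neg\beta,\\
0&\text{otherwise.}
\end{cases}
\]
A \emph{model} of $\phi$ is an interpretation whose root satisfies $\phi$, and
satisfiability asks whether one exists. The subscript ${=}\,p$ abbreviates two
weak inequalities, and $[\Diamond\beta]$ stands for $[\top\U\beta]$. We also put
$\Box\varphi:=\varphi\U(\varphi\land\neg\nxt\top)$. This holds at $w$ iff
$\varphi$ holds at every node of the subtree rooted at $w$.

\begin{example}\label{exa:run}
A parcel is in the van ($\van:=a\land b$), at the depot ($\dep:=a\land\neg b$),
delivered ($\ok:=\neg a\land b\land\neg\nxt\top$), or written off
($\lost:=\neg a\land\neg b\land\neg\nxt\top$). Half of all delivery attempts
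succeed:
\[
\gamma:=(\van\to\prob{=0.5}\ok\land\prob{=0.5}\dep)\land
(\dep\to\nxt(\van\lor\lost)).
\]
Let $E=[\Diamond\ok]$. Over the models of the \PLTL formula
$\phi_0:=\van\land\Box\gamma$, the value $\Pr(\varepsilon,E)$ ranges over
$[0.5,1)$. The formula $\phi_0\land\Box(\dep\to\PP{\ge0.1}E)$ has no model,
because all children of a deepest depot node are written off.
\end{example}

The new constructor adds expressive power. Liu et al.\ (2015) compare one-step
probabilities with PCTL in a similar way over Markov chains.

\begin{proposition}\label{prop:expr}
No \PLTL formula is equivalent to $\PP{\ge1/2}[\Diamond a]$.
\end{proposition}

Fix a formula $\phi$ of length $|\phi|$. Its closure $\cl$ consists of its
subformulas (including the operands of events), the formulas $\top$ and
$\nxt\top$, and $\nxt(\psi_1\U\psi_2)$ for each subformula $\psi_1\U\psi_2$. Let
$n=|\cl|$, which is linear in the number of subformulas. An \emph{atom} is a set
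$q\subseteq\cl$ with $\top\in q$ such that, for formulas in $\cl$:
\begin{itemize}
\item $\neg\psi\in q$ iff $\psi\notin q$, and $\psi_1\land\psi_2\in q$ iff
$\psi_1,\psi_2\in q$;
\item $\psi_1\U\psi_2\in q$ iff $\psi_2\in q$ or
$\{\psi_1,\nxt(\psi_1\U\psi_2)\}\subseteq q$;
\item if $\nxt\top\notin q$, then $q$ contains no formula $\nxt\psi$, and
$\prob{\bowtie p}\psi\in q$ iff $0\bowtie p$.
\end{itemize}
An atom is \emph{inner} if it contains $\nxt\top$, and a \emph{leaf atom}
otherwise. The set $\At$ of atoms has at most $2^n$ elements.

\begin{definition}
An event $[\alpha\U\beta]$ of $\phi$ is \emph{pending} in $q$ if $q$ is inner,
$\alpha\in q$ and $\beta\notin q$. Let $\pend(q)$ be the set of events pending
in $q$. The \emph{dimension} of $\phi$ is $\max_{q\in\At}|\pend(q)|$.
\end{definition}

A formula with $d$ distinct events has dimension at most $d$. The dimension can
be much smaller. If the formulas $\alpha_j$ are pairwise propositionally
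inconsistent, as when they name the phases of a process, then any number of
events $[\alpha_j\U\beta_j]$ gives dimension at most one.

For \PLTL it suffices to know which atoms occur in some interpretation. We must
also know with which probabilities they occur. Let $V_q=\RR^{\pend(q)}$, which
is a single point if no event is pending. For $x\in V_q$ and an event
$E=[\alpha\U\beta]$, put $x^q(E)=x_E$ if $E$ is pending in $q$. Otherwise put
$x^q(E)=1$ if $\beta\in q$, and $x^q(E)=0$ if not. The thresholds of $q$ define
the box
\[
J_q=\{x\in[0,1]^{\pend(q)}\mid\text{for all }\PP{\bowtie p}E\in\cl:\
x^q(E)\bowtie p\iff\PP{\bowtie p}E\in q\}.
\]
A child with atom $r$ contributes to a parent with atom $q$ through the affine
map
\[
\pi_{q,r}:V_r\to V_q,\qquad\pi_{q,r}(x)=(x^r(E))_{E\in\pend(q)}.
\]

For an inner atom $q$, let $\Succ(q)$ be the set of atoms that contain $\psi$
for every $\nxt\psi\in q$. A distribution $\mu$ on $\Succ(q)$ is
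\emph{admissible} if, for all $\prob{\bowtie p}\psi\in\cl$,
\[
\textstyle\sum_{r\ni\psi}\mu(r)\bowtie p\iff\prob{\bowtie p}\psi\in q.
\]
A set $R\subseteq\At$ \emph{has witnesses} for $q$ if for every
$\nxt\psi\in\cl\setminus q$ some $r\in R\cap\Succ(q)$ omits $\psi$. In that
case, $D_q(R)$ is the set of admissible distributions with support in $R$.
Otherwise $D_q(R)=\emptyset$. Thus $D_q(R)$ is defined by strict and weak linear
inequalities.

\begin{definition}
A \emph{family} $X$ assigns a set $X_q\subseteq V_q$ to each atom $q$. Let
$\supp X=\{q\mid X_q\neq\emptyset\}$. For a leaf atom put $M_q(X)=V_q$, and for
an inner atom put
\[
M_q(X)=\Big\{\sum_{r:\,\mu(r)>0}\mu(r)\,\pi_{q,r}(x_r)\;\Big|\;
\mu\in D_q(\supp X),\ x_r\in X_r\Big\}.
\]
The operator $F$ on families is given by $F_q(X)=M_q(X)\cap J_q$, and
$A:=\bigcup_{k\ge0}F^k(\emptyset)$.
\end{definition}

Unions and inclusions of families are taken componentwise. The \emph{type} of a
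node $w$ is the atom $q=\{\psi\in\cl\mid I,w\models\psi\}$, and its \emph{value}
is the vector $(\Pr(w,E))_{E\in\pend(q)}$.

\begin{theorem}\label{thm:fix}
The sets $A_q$ are convex, $F(A)=A$, and $A\subseteq X$ whenever
$F(X)\subseteq X$. Moreover, $A_q$ is the set of values of nodes of type $q$ in
interpretations. Hence $\phi$ is satisfiable iff $A_q\ne\emptyset$ for some atom
$q$ containing $\phi$.
\end{theorem}

This is not yet an algorithm. The half-open interval of Example~\ref{exa:run}
shows that the iteration need not stabilise. Nor can we pass to closures, since
$\phi_0\land\PP{\ge1}E$ would then appear satisfiable.

\section{The One-Dimensional Fragment of \PLTLp}

In this section $\phi$ has dimension at most one, and ``polynomial'' means
polynomial in $2^n$, in $|\phi|$, and in the size of any further input. A convex
subset of $V_q$ is now an interval; we use this word also when $V_q$ is a point.
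A \emph{rational} interval is a bounded one with rational endpoints. One
application of $F$ can be evaluated exactly.

\begin{lemma}\label{lem:step}
Given a family $X$ of rational intervals, an atom $q$ and a rational interval
$K\subseteq V_q$, one can decide in polynomial time whether
$M_q(X)\cap K\ne\emptyset$.
\end{lemma}

The two ends of an interval interact only by making it empty, so we discover the
non-empty components one at a time. For $R\subseteq\At$, let $F^R$ be $F$ with
all components outside $R$ set to $\emptyset$, and let $A^R$ be its least
fixpoint. Call $R$ \emph{live} if $\supp A^R=R$. The algorithm starts from the
live set $R=\emptyset$ and repeats two steps:
\begin{enumerate}
\item compute $A^R$;
\item if $F_q(A^R)\ne\emptyset$ for some $q\notin R$, add $q$ to $R$; otherwise
return $A^R$.
\end{enumerate}

It remains to carry out the first step for a live set $R$. Let $R_1$ be the set
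of atoms in $R$ with a pending event. For $q\in R_1$ put $u_q=\sup A^R_q$ and
$b_q=\sup J_q$. For $r\in R$, the map $\pi_{q,r}$ is the identity if
$\pend(r)=\pend(q)$, and is the constant $0$ or $1$ otherwise. Given
$v\in\RR^{R_1}$, let $v_{q,r}$ be $v_r$ in the first case and that constant in
the second. Define
\[
(\mathcal Tv)_q=\sup_{\mu\in D_q(R)}\ \sum_{r\in R\cap\Succ(q)}\mu(r)\,v_{q,r}.
\]
We will see that $u=\min(b,\mathcal Tu)$ componentwise. The difficulty is to
find the atoms at which the cap $b_q$ is reached. For $S\subseteq R_1$, put
$G_S(v)_q=b_q$ if $q\in S$, and $G_S(v)_q=(\mathcal Tv)_q$ otherwise. Let $v^S$
be the least fixpoint of $G_S$ in $[0,1]^{R_1}$. The next lemma says that the
cap which $v^S$ exceeds most is reached, so that no backtracking is needed.

\begin{lemma}\label{lem:greedy}
Let $R$ be live. Then $v^S$ is rational and computable in polynomial time.
Suppose that $u_q=b_q$ for all $q\in S$, and let
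$\delta=\max(\{0\}\cup\{v^S_q-b_q\mid q\in R_1\})$. If $\delta=0$, then $u=v^S$.
If $\delta>0$, then every $q$ with $v_q^S-b_q=\delta$ lies outside $S$ and
satisfies $u_q=b_q$.
\end{lemma}

Starting from $S=\emptyset$, we obtain $u$ from at most $|R_1|+1$ linear
programs. The infima are symmetric. Once both are known, only the membership of
the endpoints is in doubt, and Lemma~\ref{lem:step} settles it.

\begin{theorem}\label{thm:one}
For formulas of dimension at most one, the sets $A_q$ are rational intervals and
can be computed in time $2^{O(n)}\poly(|\phi|)$. Satisfiability of these
formulas is \ET-complete. Under the Exponential Time Hypothesis, it cannot be
decided in time $2^{o(n)}\poly(|\phi|)$.
\end{theorem}

The upper bound covers all of \PLTL, with any number of probabilistic
subformulas.

\section{Probabilistic Entailment}

Maggi et al.\ (2020) measure a set of traces by the largest probability that a
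single member has in some model. Theorem~\ref{thm:one} lets us compute the
\emph{total} probability of an event instead. Since the formula does not
determine a model, the answer is the set
\[
\mathsf{range}_\phi(E)=\{\Pr(\varepsilon,E)\text{ in }I\mid
I\text{ is a model of }\phi\}.
\]

\begin{corollary}\label{cor:range}
If $\phi\land\PP{\ge0}E$ has dimension at most one, then
$\mathsf{range}_\phi(E)$ is a finite union of rational intervals, computable in
exponential time. This applies whenever $\phi$ and the operands of $E$ are \PLTL
formulas.
\end{corollary}

The supremum and infimum of this set are the optimistic and pessimistic
probabilities of $E$, and we also learn whether some model attains them. In
Example~\ref{exa:run} the optimistic probability of delivery is $1$, although
$\phi_0$ entails $\PP{<1}E$.

\section{Fragments of Higher Dimension}

With two pending events, convexity alone no longer gives a finite description of
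$A_q$. Still, a threshold cuts a planar convex set along a segment, which has
only two ends. We exploit this first, and then show that a third event destroys
decidability.

\subsection{Reasoning in Dimension Two}

Rather than computing $A$, we look for a certificate of unsatisfiability. By
Theorem~\ref{thm:fix}, any family $B$ with $F(B)\subseteq B$ and $B_q=\emptyset$
for all $q\ni\phi$ is such a certificate. For a bounded convex set
$C\subseteq\RR^2$ and a finite non-empty set $\Theta$ of non-zero vectors,
define
\[
[C]_\Theta=C\cup\{x\in\RR^2\mid\theta\cdot x<h_C(\theta)\text{ for all }
\theta\in\Theta\}.
\]
This enlarges $C$ by an open polygon and adds no point on the boundary of that
polygon. Two well-chosen directions make the enlargement compatible with a cut,
whichever other directions are used.

\begin{lemma}\label{lem:cut}
Let $C\subseteq\RR^2$ be bounded and convex, and let $H$ be an open or closed
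half-plane. There is a set $\Theta_0$ of at most two non-zero vectors such that
$[C]_\Theta\cap H\subseteq[C\cap H]_\Theta$ for every $\Theta\supseteq\Theta_0$.
\end{lemma}

Order the events once and for all, so that $V_q=\RR^2$ whenever two events are
pending in $q$. Collecting the directions of Lemma~\ref{lem:cut} for the four
sides of each box $J_q$ gives one set that serves all atoms.

\begin{lemma}\label{lem:template}
Let $\phi$ have dimension at most two. There is a set $\Theta$ of at most
$8|\At|+4$ vectors with the following property. Put $B_q=[A_q]_\Theta$ if
$|\pend(q)|=2$, and $B_q=A_q$ otherwise. Then $\supp B=\supp A$ and
$F(B)\subseteq B$.
\end{lemma}

We do not know these directions in advance. Their number is bounded, though, so
a sentence of real arithmetic can quantify over them.

\begin{theorem}\label{thm:two}
Satisfiability of formulas of dimension at most two is decidable in space
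$2^{O(n)}\poly(|\phi|)$, and hence is in \ES.
\end{theorem}

\subsection{Undecidability in Dimension Three}

We pass through an auxiliary problem. An \emph{affine system} is a finite set of
rules over symbols $S,S',\dots$, each of one of the forms
\[
S\leftarrow c,\qquad S\leftarrow S'\cap S''\ \ (S'\ne S''),\qquad
S\leftarrow\lambda S'+\kappa,
\]
with rationals $c,\kappa\in[0,1]$ and $\lambda\in(0,\frac12]$. It defines the
least sets $\sem S\subseteq\RR$ that satisfy, respectively, $c\in\sem S$,
$\sem{S'}\cap\sem{S''}\subseteq\sem S$ and
$\lambda\sem{S'}+\kappa\subseteq\sem S$. Every element of $\sem S$ has a finite
derivation and lies in $[0,2]$. Two counters can be stored in the denominator of
a rational number, which gives the following.

\begin{lemma}\label{lem:affine}
Given an affine system and a symbol $S_0$, it is undecidable whether
$\frac16\in\sem{S_0}$.
\end{lemma}

To express an affine system by a formula, we let two events store the point
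$(x,x^2)$. An average of points on or above the parabola lies on it only if all
of them coincide, and this implements intersection. An affine rule moves the
transformed number into the third event and resets the event that held $x$.

\begin{theorem}\label{thm:three}
Satisfiability is undecidable for formulas of dimension three. This holds even
if the only events are $[\Diamond g_1]$, $[\Diamond g_2]$ and $[\Diamond g_3]$,
for propositional variables $g_1,g_2,g_3$.
\end{theorem}

\section{Conclusions}

Over finite trees, freely nested thresholds on trace probabilities can be added
to \PLTL without leaving \ET, as long as one event is pending at a time. Two
pending events can be handled in exponential space, and three make
satisfiability undecidable.

The exact complexity in dimension two remains open, between \ET and \ES. Our
proofs rely on the finiteness of the trees, and we do not know whether the same
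classification holds for Markov chains with cycles.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basu, S.; Amini Khorasgani, H.; Maji, H.~K.; and Nguyen, H.~H. 2026. Solving
polynomial inequalities over spaces of convex sets and applications.
arXiv:2608.07794.

Br\'azdil, T.; Forejt, V.; K\v{r}et\'{\i}nsk\'y, J.; and Ku\v{c}era, A. 2008.
The satisfiability problem for probabilistic CTL. In \emph{Proc.\ LICS}.

Brenguier, R., and Forejt, V. 2016. Decidability results for multi-objective
stochastic games. In \emph{Proc.\ ATVA}. arXiv:1605.03811.

Chakraborty, S., and Katoen, J.-P. 2016. On the satisfiability of some simple
probabilistic logics. In \emph{Proc.\ LICS}.

Chen, T.; Forejt, V.; Kwiatkowska, M.; Simaitis, A.; and Wiltsche, C. 2013. On
stochastic games with multiple objectives. In \emph{Proc.\ MFCS}.

Chodil, M., and Ku\v{c}era, A. 2021. The satisfiability problem for a
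quantitative fragment of PCTL. arXiv:2107.03794.

Chodil, M., and Ku\v{c}era, A. 2024. The general and finite satisfiability
problems for PCTL are undecidable. arXiv:2404.10648.

C\^{\i}rstea, C.; Kupke, C.; and Pattinson, D. 2011. EXPTIME tableaux for the
coalgebraic $\mu$-calculus. \emph{Logical Methods in Computer Science} 7(3).

De Giacomo, G., and Vardi, M.~Y. 2013. Linear temporal logic and linear dynamic
logic on finite traces. In \emph{Proc.\ IJCAI}.

Hansson, H., and Jonsson, B. 1994. A logic for reasoning about time and
reliability. \emph{Formal Aspects of Computing} 6.

Hausmann, D., and Schr\"oder, L. 2024. Coalgebraic satisfiability checking for
arithmetic $\mu$-calculi. \emph{Logical Methods in Computer Science} 20(3).

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly
exponential complexity? \emph{Journal of Computer and System Sciences} 63(4).

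K\v{r}et\'{\i}nsk\'y, J., and Rotar, A. 2018. The satisfiability problem for
unbounded fragments of probabilistic CTL. In \emph{Proc.\ CONCUR}.

Liu, W.; Song, L.; Wang, J.; and Zhang, L. 2015. A simple probabilistic
extension of modal mu-calculus. In \emph{Proc.\ IJCAI}.

Maggi, F.~M.; Montali, M.; and Pe\~naloza, R. 2020. Temporal logics over finite
traces with uncertainty. In \emph{Proc.\ AAAI}. Full version: arXiv:1903.04940.

Minsky, M. 1967. \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall.

Monniaux, D. 2019. On the decidability of the existence of polyhedral invariants
in transition systems. \emph{Acta Informatica} 56. arXiv:1709.04382.

Puggelli, A.; Li, W.; Sangiovanni-Vincentelli, A.~L.; and Seshia, S.~A. 2013.
Polynomial-time verification of PCTL properties of MDPs with convex
uncertainties. In \emph{Proc.\ CAV}.

Renegar, J. 1992. On the computational complexity and geometry of the
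first-order theory of the reals, Parts I--III. \emph{Journal of Symbolic
Computation} 13(3).

Sankaranarayanan, S.; Sipma, H.~B.; and Manna, Z. 2005. Scalable analysis of
linear systems using mathematical programming. In \emph{Proc.\ VMCAI}.

Schrijver, A. 1986. \emph{Theory of Linear and Integer Programming}. Wiley.

Su, Z., and Wagner, D. 2005. A class of polynomially solvable range constraints
for interval analysis without widenings. \emph{Theoretical Computer Science}
345(1).
\par}

\section*{Appendix A: Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:expr}]
Consider a path $w_0,\dots,w_k$ in which each $w_j$ with $j<k$ has the child
$w_{j+1}$ with probability $s$ and an extra leaf with probability $1-s$. Only
$w_k$ satisfies $a$, so $\Pr(w_0,[\Diamond a])=s^k$. Given a \PLTL formula
$\chi$, choose $\epsilon\in(0,\frac12)$ such that no threshold of $\chi$ lies in
$(0,\epsilon)\cup(1-\epsilon,1)$. The only sums compared with thresholds are
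$0$, $1-s$, $s$ and $1$. By induction on subformulas, their truth values at each
node are the same for all $s\in(1-\epsilon,1)$. If $(1-\epsilon)^k<\frac12$,
then the truth value of $\PP{\ge1/2}[\Diamond a]$ at $w_0$ does vary with $s$ in
this range.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
The set $D_q(R)$ grows with $R$, so $F$ is monotone. Hence the families
$F^k(\emptyset)$ increase, $A\subseteq F(A)$, and $A\subseteq X$ whenever
$F(X)\subseteq X$. An element of $F_q(A)$ uses finitely many points of $A$, and
$\supp A=\supp F^k(\emptyset)$ for large $k$. So $F(A)\subseteq A$.

Suppose that all $X_r$ are convex. Take two points of $M_q(X)$, given by
$(\mu,(x_r)_r)$ and $(\mu',(x'_r)_r)$, and let $t\in(0,1)$. Since the maps
$\pi_{q,r}$ are affine, their combination with weights $t$ and $1-t$ is given by
\[
\mu''=t\mu+(1-t)\mu'\in D_q(\supp X),\qquad
x''_r=\frac{t\mu(r)x_r+(1-t)\mu'(r)x'_r}{\mu''(r)}\in X_r,
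\]
where terms of weight zero are omitted. Thus $M_q(X)$ and $F_q(X)$ are convex,
and so is the increasing union $A_q$. All arguments so far apply equally to the
operators $F^R$.

Next let $w$ be a node of type $q$ and value $x$. Then $x^q(E)=\Pr(w,E)$ for
every event $E$, so $x\in J_q$. We show $x\in A_q$ by induction on the height of
$w$. This is immediate for a leaf. If $w$ is inner, the types of its children
lie in $\Succ(q)\cap\supp A$ and include witnesses for $q$. Let $\mu(r)$ be the
total probability of the children of type $r$. Then $\mu\in D_q(\supp A)$. For
$\mu(r)>0$, let $x_r$ be the weighted average of the values of these children,
which lies in $A_r$ by induction and convexity. The definition of $\Pr$ gives
$x=\sum_r\mu(r)\pi_{q,r}(x_r)$. Hence $x\in F_q(A)=A_q$.

Conversely, we show by induction on $k$ that every $x\in F^k(\emptyset)_q$ is
the value of a root of type $q$. Let $X=F^k(\emptyset)$ and $x\in F_q(X)$.
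Create a root labelled by the variables in $q$. If $q$ is a leaf atom, add
nothing. Otherwise $x$ is given by some $\mu$ and $(x_r)_r$. For each $r$ with
$\mu(r)>0$, attach a tree of type $r$ and value $x_r$ with probability $\mu(r)$.
For every other $r\in\Succ(q)\cap\supp X$, attach some tree of type $r$ with
probability zero.

We claim that the root satisfies $\psi\in\cl$ iff $\psi\in q$. For formulas
$\nxt\psi'$ and $\prob{\bowtie p}\psi'$, this follows from
$\mu\in D_q(\supp X)$ and the types of the children, or from the condition on
leaf atoms. For the others use structural induction. Variables are immediate,
and Boolean connectives and until follow from the definition of an atom. For
$\PP{\bowtie p}E$, the operands of $E$ have the truth values prescribed by $q$.
Therefore $\Pr(\varepsilon,E)=x^q(E)$, and the claim follows from $x\in J_q$.
The same equality shows that the root has value $x$.
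\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Leaf atoms are trivial. If $q$ is inner and has no pending event, we test
whether $K$ and $D_q(\supp X)$ are non-empty. Otherwise let
$W_0=\Succ(q)\cap\supp X$. For $r\in W_0$, the set $Y_r=\pi_{q,r}(X_r)$ is a
non-empty interval, with endpoints $s_r\le t_r$ say. For $W\subseteq W_0$,
consider the following linear system $\Sigma_W$ in the unknowns $\mu(r)$ and
$y_r$, $r\in W_0$:
\[
\mu\in D_q(\supp X),\qquad\mu(r)=0\ \ (r\notin W),\qquad
s_r\mu(r)\le y_r\le t_r\mu(r),\qquad\textstyle\sum_ry_r\in K.
\]
Call a solution \emph{exact at $r$} if $\mu(r)>0$ and $y_r/\mu(r)\in Y_r$. This
only asks that some weak inequalities of the system hold strictly, so the
existence of such a solution can be tested in polynomial time. Call a solution
\emph{exact} if it is exact at all $r$ with $\mu(r)>0$. Then
$M_q(X)\cap K\ne\emptyset$ iff $\Sigma_{W_0}$ has an exact solution.

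Start with $W=W_0$. While there is $r\in W$ such that no solution of $\Sigma_W$
is exact at $r$, delete $r$ from $W$. Every exact solution of $\Sigma_{W_0}$ has
its support in $W$ throughout. So if $W$ becomes empty, there is none.
Otherwise, choose for each remaining $r$ a solution of $\Sigma_W$ that is exact
at $r$, and average these solutions. A weak inequality that holds for all of
them and is strict for one is strict for the average. The average is therefore
exact.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Since $R$ is live, $J_q$ and $D_q(R)$ are non-empty for $q\in R_1$. The map
$\mathcal T$ is monotone, preserves $[0,1]^{R_1}$, and satisfies
$\mathcal T(v+t)\le\mathcal Tv+t$ for scalars $t\ge0$. In particular it is
continuous. Hence $v^S$ is the increasing limit of $G_S^k(0)$, and it is the
least $v\ge0$ with $v\ge G_S(v)$.

The closure of the non-empty set $D_q(R)$ is a polytope
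$\{\mu\mid C_q\mu\le d_q\}$, obtained by making all its inequalities weak. By
linear programming duality, $v_q\ge(\mathcal Tv)_q$ iff there is $y_q\ge0$ with
$C_q^{\mathsf T}y_q=(v_{q,r})_r$ and $d_q\cdot y_q\le v_q$. Impose these
constraints for $q\notin S$, together with $v_q\ge b_q$ for $q\in S$ and
$v\ge0$, and minimise $\sum_qv_q$. This is a linear program of polynomial size,
and $v=v^S$ in every optimal solution.

We need two properties of $u$. First, $\sup M_q(A^R)=(\mathcal Tu)_q$. The
intervals $M_q(A^R)$ and $J_q$ meet because $R$ is live, so the supremum of
their intersection is the smaller of their suprema. That is,
\begin{equation}\label{eq:u}
u=\min(b,\mathcal Tu).
\end{equation}
Second, $u\le v$ whenever $v\ge\min(b,\mathcal Tv)$. Indeed, by induction on
$k$, every element of $(F^R)^k(\emptyset)_q$ is at most $b_q$ and at most
$(\mathcal Tv)_q$, and hence at most $v_q$. As
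$v^S=G_S(v^S)\ge\min(b,\mathcal Tv^S)$, we obtain $u\le v^S$.

Now we prove $G^k_S(0)\le u+\delta$ by induction on $k$. The case $k=0$ is
clear. For $q\in S$ we have $G_S^{k+1}(0)_q=b_q=u_q$. For $q\notin S$ we have
both
\[
G_S^{k+1}(0)_q\le v^S_q\le b_q+\delta\qquad\text{and}\qquad
G_S^{k+1}(0)_q\le(\mathcal T(u+\delta))_q\le(\mathcal Tu)_q+\delta,
\]
and \eqref{eq:u} completes the step. In the limit, $v^S-\delta\le u\le v^S$.
This settles the case $\delta=0$. If $v_q^S-b_q=\delta>0$, then $q\notin S$ and
$b_q=v_q^S-\delta\le u_q\le b_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $R$ be live. Start from $S=\emptyset$, and add to $S$ an atom provided by
Lemma~\ref{lem:greedy} until $\delta=0$. This computes $u$. The substitution
$x\mapsto1-x$ reflects the intervals $J_q$, exchanges the constants $0$ and $1$,
and otherwise preserves the form of $F^R$. So the same procedure computes
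$l_q=\inf A_q^R$ for $q\in R_1$.

Define a family $X$ as follows. For $q\in R_1$, let $X_q$ be the open interval
$(l_q,u_q)$ if $l_q<u_q$, and $\{u_q\}$ otherwise. Let $X_q=V_q$ for
$q\in R\setminus R_1$, and $X_q=\emptyset$ for $q\notin R$. By convexity and
liveness, $X\subseteq A^R$, and the two differ only in endpoints. While some
endpoint $e\in\{l_q,u_q\}\setminus X_q$ lies in $F_q(X)$, add it to $X_q$. This
is tested by Lemma~\ref{lem:step} with $K=\{e\}\cap J_q$. There are at most
$2|R|$ additions, and each preserves $X\subseteq A^R$. At the end, $F^R(X)$ is
contained in $A^R$ and contains no missing endpoint. So $F^R(X)\subseteq X$, and
therefore $X=A^R$.

Now consider the outer loop, whose test is Lemma~\ref{lem:step} with $K=J_q$. If
$F_q(A^R)\ne\emptyset$ and $R'=R\cup\{q\}$, then $A^R\subseteq A^{R'}$ and
$F_q(A^R)\subseteq A_q^{R'}$, so $R'$ is live. If there is no such $q\notin R$,
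then $F(A^R)=A^R$, which gives $A\subseteq A^R\subseteq A$. There are at most
$|\At|+1$ rounds. Each round computes its endpoints afresh from linear programs
whose coefficients come from $\phi$, so bit lengths do not accumulate. The total
time is polynomial in $2^n$ and $|\phi|$, and Theorem~\ref{thm:fix} then decides
satisfiability.

Satisfiability is \ET-hard already for \PLTL (Maggi et al.\ 2020, Theorem~7 of
the full version). Finally, a 3-CNF formula with $m$ clauses has $n=O(m)$, and
the Exponential Time Hypothesis excludes time $2^{o(m)}$ for these formulas
(Impagliazzo, Paturi and Zane 2001).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Compute $A$ for $\phi\land\PP{\ge0}E$ by Theorem~\ref{thm:one}. By
Theorem~\ref{thm:fix}, the range is the union of the intervals
$\{x^q(E)\mid x\in A_q\}$ over the atoms $q$ that contain $\phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
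Let $L=\{x\mid\nu\cdot x=c\}$ be the boundary of $H$. Let
$H^\circ=\{x\mid\nu\cdot x>c\}$ be its interior and $\overline H$ its closure.
Points of $C\cap H$ lie in $[C\cap H]_\Theta$, so we need only consider points
$v$ with
\begin{equation}\label{eq:v}
v\in H\setminus C,\qquad\theta\cdot v<h_C(\theta)\ \text{ for all }
\theta\in\Theta.
\end{equation}
For these we must show $\theta\cdot v<h_{C\cap H}(\theta)$ for all
$\theta\in\Theta$.

If $C$ misses $H^\circ$, take $\Theta_0=\{\nu\}$. Then \eqref{eq:v} gives
$\nu\cdot v<c$, so there is no such $v$. Assume from now on that $C$ meets
$H^\circ$. By convexity, every point of $C\cap\overline H$ is a limit of points
of $C\cap H^\circ$. Hence
\begin{equation}\label{eq:dense}
\theta\cdot z\le h_{C\cap H}(\theta)\qquad\text{for all }z\in C\cap\overline H
\text{ and all }\theta.
\end{equation}
If $C\subseteq\overline H$, this gives $h_{C\cap H}=h_C$, and
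$\Theta_0=\emptyset$ suffices.

In the remaining case, $C$ has points strictly on both sides of $L$. Orient $L$
by a vector $d$, and let $y^-$ and $y^+$ be the lower and upper endpoints of the
non-empty segment $C\cap L$. Separating $C$ from the ray $\{y^++td\mid t>0\}$
gives $\eta^+\ne0$ with $\eta^+\cdot d\ge0$ and
$h_C(\eta^+)\le\eta^+\cdot y^+$. If $\eta^+\cdot d=0$, then $C$ would lie on one
side of $L$. So $\eta^+\cdot d>0$, and every $z\in L$ with
$\eta^+\cdot z<h_C(\eta^+)$ lies strictly before $y^+$. Choose $\eta^-$
symmetrically, and put $\Theta_0=\{\eta^-,\eta^+\}$. Then
\begin{equation}\label{eq:line}
z\in L\text{ and }\eta\cdot z<h_C(\eta)\text{ for both }\eta\in\Theta_0
\quad\Longrightarrow\quad z\in C.
\end{equation}

Let $v$ satisfy \eqref{eq:v} and let $\theta\in\Theta$. Choose $x\in C$ with
$\theta\cdot x>\theta\cdot v$. If $x\in\overline H$, we are done by
\eqref{eq:dense}. Otherwise $z=(1-t)v+tx$ lies on $L$ for some $t\in[0,1)$. As
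$t<1$, we have $\eta\cdot z<h_C(\eta)$ for both $\eta\in\Theta_0$, so $z\in C$
by \eqref{eq:line}. Since $v\notin C$, it follows that $t>0$. Thus
$\theta\cdot v<\theta\cdot z\le h_{C\cap H}(\theta)$ by \eqref{eq:dense}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:template}]
For each atom $q$ with two pending events, let $C_q=M_q(A)$. This set is bounded
and convex. Write the box $J_q$ as an intersection
$H_{q,1}\cap\dots\cap H_{q,4}$ of open or closed half-planes. Let $\Theta$
consist of $(\pm1,0)$, $(0,\pm1)$, and the vectors that Lemma~\ref{lem:cut}
provides for the set $C_q\cap H_{q,1}\cap\dots\cap H_{q,j-1}$ and the half-plane
$H_{q,j}$, for all such $q$ and $1\le j\le4$. Then $|\Theta|\le8|\At|+4$. Since
$[\emptyset]_\Theta=\emptyset$, we have $\supp B=\supp A$.

Call $(q,r)$ \emph{aligned} if $\pend(q)=\pend(r)$ and this set has two
elements. Then $\pi_{q,r}$ is the identity. For all other pairs we claim
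\begin{equation}\label{eq:proj}
\pi_{q,r}(B_r)=\pi_{q,r}(A_r).
\end{equation}
This is trivial if $|\pend(r)|\le1$. Otherwise $q$ and $r$ share at most one
pending event, so $\pi_{q,r}$ reads at most one coordinate. As $\Theta$ contains
the axis directions, each coordinate of a point of $B_r\setminus A_r$ lies
strictly between the infimum and the supremum of that coordinate on $A_r$. By
convexity, it is also the coordinate of a point of $A_r$. This proves
\eqref{eq:proj}.

If $|\pend(q)|\le1$, then \eqref{eq:proj} gives $F_q(B)=F_q(A)=B_q$. Let
$|\pend(q)|=2$, and take $x=\sum_r\mu(r)\pi_{q,r}(x_r)\in M_q(B)$. By
\eqref{eq:proj}, we may assume that $x_r\in A_r$ unless $(q,r)$ is aligned. If
$x_r\in A_r$ for all $r$, then $x\in C_q$. Otherwise, fix $\theta\in\Theta$ and
replace each $x_r\notin A_r$ by some $x'_r\in A_r$ with
$\theta\cdot x'_r>\theta\cdot x_r$. This yields $x'\in C_q$ with
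$\theta\cdot x'>\theta\cdot x$. Hence $M_q(B)\subseteq[C_q]_\Theta$, and four
applications of Lemma~\ref{lem:cut} give
\[
F_q(B)\subseteq[C_q]_\Theta\cap J_q\subseteq[C_q\cap J_q]_\Theta
=[A_q]_\Theta=B_q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $N=8|\At|+4$. Call a subset of $\RR^2$ \emph{simple} if it is the union of
\begin{itemize}
\item the solution set of $N$ strict linear inequalities, and
\item $N$ sets, each defined by one linear equation and two strict or weak
linear inequalities.
\end{itemize}
The coefficients are arbitrary reals, and any of these sets may be empty. If
$|\Theta|\le N$, then $[C]_\Theta$ is simple, because it is the union of its
open polygon and the segments $\{x\in C\mid\theta\cdot x=h_C(\theta)\}$ for
$\theta\in\Theta$. Call a family simple if its planar components are simple and
its other components are bounded intervals. By Theorem~\ref{thm:fix} and
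Lemma~\ref{lem:template}, $\phi$ is unsatisfiable iff some simple family $B$
satisfies $F(B)\subseteq B$ and $B_q=\emptyset$ for all $q\ni\phi$.

A simple family is described by $O(N|\At|)$ real parameters, where the sign of
an extra parameter selects whether an inequality is strict. The statement
$x\in B_q$ is then a quantifier-free formula of degree two and size $O(N)$. The
conditions $B_q=\emptyset$ are universal statements, and so is
$F_q(B)\subseteq B_q$ for a leaf atom. For an inner atom, this inclusion says
that for all $\mu$, $(x_r)_{r\in\Succ(q)}$ and $x$, we have $x\in B_q$ whenever
\begin{itemize}
\item $\mu$ is an admissible distribution for $q$, and $x_r\in B_r$ for all $r$
with $\mu(r)>0$;
\item for each $\nxt\psi\in\cl\setminus q$, some $r\in\Succ(q)$ has
$\psi\notin r$ and $x_r\in B_r$;
\item $x=\sum_r\mu(r)\pi_{q,r}(x_r)$ and $x\in J_q$.
\end{itemize}
The quantifiers over formulas and atoms are finite conjunctions and
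disjunctions. Unsatisfiability is thus expressed by an $\exists\forall$ sentence
of degree two, which can be written down in time $2^{O(n)}\poly(|\phi|)$. Its
truth is decidable in space polynomial in its length.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
Say that a deterministic two-counter machine \emph{accepts} from a configuration
if it reaches its halting instruction with both counters zero. Acceptance from
the initial instruction $\ell_0$ with zero counters is undecidable (Minsky
1967). Name the counters $2$ and $3$, and for $k\in\{2,3\}$ let $\bar k=5-k$.

Call a rational \emph{smooth} if its reduced denominator has the form
$2^{i_2}3^{i_3}$. If both exponents are positive, it \emph{codes} the counter
values $(i_2-1,i_3-1)$. The following operations preserve smoothness.
Subtracting an integer changes neither exponent. Multiplying by $7k$ replaces
$i_k$ by $\max(i_k-1,0)$. If $i_k>0$, multiplying by $7/k$ raises $i_k$ by one.
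Neither multiplication changes $i_{\bar k}$.

For $\rho\in\{14,21,\frac72,\frac73\}$, let $S\Leftarrow_\rho S'$ abbreviate the
rules $S\leftarrow\frac1\rho S'+\frac j\rho$ for all integers $0\le j<\rho$.
These are legal, as $\rho>2$. If $x$ is derived by one of them, the premise is
$\rho x-j$. Conversely, every $x\in[0,1)$ follows by one of them from the
premise $\rho x-\lfloor\rho x\rfloor\in[0,1)$.

For $k\in\{2,3\}$, introduce test symbols $Z_k$ and $N_k$ with the rules
\begin{align*}
&Z_k\leftarrow j/k\quad(0<j<k),&&Z_k\Leftarrow_{7\bar k}Z_k,\\
&N_k\leftarrow j/k^2\quad(0<j<k^2,\ k\nmid j),&&
N_k\Leftarrow_{14}N_k,\qquad N_k\Leftarrow_{21}N_k.
\end{align*}
Let $x$ be smooth. By induction on derivations, $x\in\sem{Z_k}$ implies $i_k=1$,
and $x\in\sem{N_k}$ implies $i_k\ge2$. For $x\in[0,1)$ the converses hold, by
induction on $i_2+i_3$.

Finally, add the following rules for each instruction $\ell$.
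\begin{itemize}
\item If $\ell$ increments counter $k$ and goes to $\ell'$, add
$S_\ell\Leftarrow_{7/k}S_{\ell'}$.
\item If $\ell$ goes to $\ell'$ when counter $k$ is zero, and otherwise
decrements it and goes to $\ell''$, add $S_\ell\leftarrow Z_k\cap S_{\ell'}$,
$\;S_\ell\leftarrow N_k\cap S'_\ell$ and $S'_\ell\Leftarrow_{7k}S_{\ell''}$.
\item If $\ell$ halts, add $S_\ell\leftarrow\frac16$ and
$S_\ell\leftarrow\frac56$. These are the two codes of $(0,0)$ in $[0,1)$.
\end{itemize}
Let $x$ code $(m_2,m_3)$. In a derivation of $x\in\sem{S_\ell}$ with $\ell$ not
halting, the tests enforce the correct branch, and the number derived for the
next instruction codes the next counter values. By induction on derivations,
$x\in\sem{S_\ell}$ implies acceptance from $(\ell,m_2,m_3)$. For $x\in[0,1)$,
the converse follows by induction on the length of the run. So the machine
accepts from $(\ell_0,0,0)$ iff $\frac16\in\sem{S_{\ell_0}}$.
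\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
We reduce from Lemma~\ref{lem:affine}. Let $E_j=[\Diamond g_j]$ for $j=1,2,3$,
and associate with each node $w$ the point
\[
z(w)=\big(8\Pr(w,E_j)-4\big)_{j=1,2,3}\in[-4,4]^3.
\]
For a rational point $u\in[-4,4]^3$, the formula
$\mathsf{at}(u):=\bigwedge_j\PP{=(u_j+4)/8}E_j$ says that $z(w)=u$. At an inner
node satisfying $\mathsf{open}:=\neg g_1\land\neg g_2\land\neg g_3$, the point
$z(w)$ is the weighted average of the points of the children.

Let $e_1,e_2,e_3$ be the unit vectors. For each symbol $S$ and $i\in\{1,2\}$,
take a propositional variable $\langle S,i\rangle$, and let $\bar\imath=3-i$.
For each rule $\sigma$, define a formula $\chi_{\sigma,i}$ as follows.
\begin{itemize}
\item For $S\leftarrow c$, it is $\mathsf{at}(ce_i+c^2e_3)$.
\item For $S\leftarrow S'\cap S''$, it is
$\mathsf{open}\land\prob{=1/2}\langle S',i\rangle\land
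\prob{=1/2}(\neg\langle S',i\rangle\land\langle S'',i\rangle)$.
\item For $S\leftarrow\lambda S'+\kappa$, it is
\[
\mathsf{open}\land\PP{=1/2}E_{\bar\imath}\land
\prob{=\lambda^2}\langle S',\bar\imath\rangle\land
\prob{=1-\lambda^2}\Big(\neg\langle S',\bar\imath\rangle\land
\big(\mathsf{at}(f(0))\lor\mathsf{at}(f(2))\big)\Big),
\]
where $f$ is the affine map
\[
f(t)=\frac{(\lambda t+\kappa)\,e_i-\lambda^2t\,e_{\bar\imath}
+(2\lambda\kappa t+\kappa^2)\,e_3}{1-\lambda^2}.
\]
\end{itemize}
For $t\in[0,2]$, each coefficient in the numerator has absolute value at most
$3$, and $1-\lambda^2\ge\frac34$. So $f(t)\in[-4,4]^3$. Put
\[
\iota:=\Box\bigwedge_{S,i}\Big(\langle S,i\rangle\to
\bigvee_{\sigma\text{ a rule for }S}\chi_{\sigma,i}\Big),\qquad
\phi:=\iota\land\langle S_0,1\rangle\land
\mathsf{at}(\tfrac16e_1+\tfrac1{36}e_3).
\]
We show that $\phi$ is satisfiable iff $\frac16\in\sem{S_0}$.

\smallskip\noindent[$\Rightarrow$]
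Let $(x,y)$ be the average of points $(x_j,y_j)$ with positive weights
$\omega_j$. Then
\begin{equation}\label{eq:var}
y-x^2=\sum_j\omega_j(y_j-x_j^2)+\sum_j\omega_j(x_j-x)^2.
\end{equation}
So if $y_j\ge x_j^2$ for all $j$, then $y\ge x^2$, with equality only if all the
points equal $(x,x^2)$.

Take a model of $\phi$. We prove the following by induction on height: if $w$
satisfies $\langle S,i\rangle$, then $z(w)=xe_i+ye_3$ with $y\ge x^2$, and
$y=x^2$ implies $x\in\sem S$. At the root this gives $\frac16\in\sem{S_0}$.

The node $w$ satisfies $\chi_{\sigma,i}$ for some rule $\sigma$ for $S$.
Constant rules are immediate. For an intersection rule, every child of positive
probability satisfies $\langle S',i\rangle$ or $\langle S'',i\rangle$, and both
kinds occur. By induction and \eqref{eq:var}, $z(w)$ has the required form, and
$y=x^2$ implies $x\in\sem{S'}\cap\sem{S''}$.

For an affine rule, consider the children of positive probability that satisfy
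$\langle S',\bar\imath\rangle$. By induction and \eqref{eq:var}, their average
is $x'e_{\bar\imath}+y'e_3$ with $y'\ge x'^2$, and equality implies
$x'\in\sem{S'}$. The other children have total probability $1-\lambda^2$ and
average $f(t)$ for some $t\in[0,2]$. Therefore
\begin{equation}\label{eq:aff}
z(w)=(\lambda t+\kappa)\,e_i+\lambda^2(x'-t)\,e_{\bar\imath}
+(\lambda^2y'+2\lambda\kappa t+\kappa^2)\,e_3.
\end{equation}
The conjunct $\PP{=1/2}E_{\bar\imath}$ forces $t=x'$. Thus $z(w)=xe_i+ye_3$ with
$x=\lambda x'+\kappa$ and $y-x^2=\lambda^2(y'-x'^2)$, which completes the
induction.

\smallskip\noindent[$\Leftarrow$]
For $u\in[-4,4]^3$, let $T(u)$ have a root with empty valuation and one leaf for
each subset of $\{g_1,g_2,g_3\}$. Give the leaves the product distribution in
which $g_j$ has probability $(u_j+4)/8$. The root of $T(u)$ has point $u$, and
it satisfies $\iota$ vacuously.

By induction on a derivation of $x\in\sem S$, we build for both $i$ a model of
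$\iota$ whose root has valuation $\{\langle S,i\rangle\}$ and point
$xe_i+x^2e_3$. For a constant rule, relabel the root of $T(xe_i+x^2e_3)$. For an
intersection rule, attach the trees for $(S',i,x)$ and $(S'',i,x)$ to a new
root, each with probability $\frac12$. For an affine rule, we have
$x=\lambda x'+\kappa$ with $x'\in\sem{S'}\subseteq[0,2]$. Attach to a new root
the tree for $(S',\bar\imath,x')$ and the trees $T(f(0))$ and $T(f(2))$, with
respective probabilities
\[
\lambda^2,\qquad(1-\lambda^2)(1-x'/2),\qquad(1-\lambda^2)\,x'/2.
\]
By \eqref{eq:aff} with $t=x'$ and $y'=x'^2$, the root has the required point. In
each case it satisfies $\chi_{\sigma,i}$. The tree for $(S_0,1,\frac16)$ is a
model of $\phi$.
\end{proof}

\section*{Appendix B: Example}

We run the algorithm of Theorem~\ref{thm:one} on a variant of
Example~\ref{exa:run} in which the delivery probability is capped at every visit
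to the depot:
\[
\phi_1:=\van\land\Box\big(\gamma\land(\dep\to\PP{\le0.8}E)\big).
\]
Only five atoms can be reached with positive probability in a model, and they
contain all the witnesses they need, so we omit the others. Two are the leaf
atoms for $\ok$ and $\lost$. One, called $d$, describes the depot. The threshold
splits the van into two atoms $s$ and $s'$. We have $J_d=J_s=[0,0.8]$ and
$J_{s'}=(0.8,1]$.

The leaf atoms enter $R$ first. Then $F_d(A^R)=\{0\}$, since the parcel can be
written off, and $d$ is added. Next $F_s(A^R)=\{0.5\}$, and $s$ is added. Now
$R_1=\{d,s\}$, and for $v\ge0$ we have
\[
(\mathcal Tv)_d=v_s,\qquad(\mathcal Tv)_s=0.5+0.5\,v_d.
\]
Ignoring the caps gives $v^\emptyset=(1,1)$, so $\delta=0.2$ at both atoms. If
we choose $s$, then $v^{\{s\}}=(0.8,0.8)$ and $\delta=0$. These are the suprema,
and the infima are $0$ and $0.5$.

We start from the open intervals $X_d=(0,0.8)$ and $X_s=(0.5,0.8)$. The lower
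endpoints are added as in the earlier rounds. A depot child of value $0.6$ gives
$0.8\in F_s(X)$, and this in turn gives $0.8\in F_d(X)$. Hence $A^R_d=[0,0.8]$
and $A^R_s=[0.5,0.8]$.

At this point $F_{s'}(A^R)=(0.8,0.9]$, so $s'$ is added, and
$(\mathcal Tv)_d$ becomes $\max(v_s,v_{s'})$. In the coordinates $(d,s,s')$,
Lemma~\ref{lem:greedy} yields successively
\[
v^\emptyset=(1,1,1),\qquad v^{\{d\}}=(0.8,0.9,0.9),\qquad
v^{\{d,s\}}=(0.8,0.8,0.9).
\]
The final sets are $A_d=[0,0.8]$, $A_s=[0.5,0.8]$ and $A_{s'}=(0.8,0.9]$. Thus
$\phi_1$ is satisfiable, and $\mathsf{range}_{\phi_1}(E)=[0.5,0.9]$. In contrast
to $\phi_0$, the optimistic value is attained.

If the depot must also satisfy $\PP{\ge0.1}E$, then $J_d=[0.1,0.8]$. Once the
leaf atoms have been added, $F_d(A^R)=\{0\}\cap J_d$ is empty. No depot or van
atom ever enters $R$, and the algorithm reports unsatisfiability. The intervals
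$[0.1,0.8]$ for the depot and $[0.55,0.9]$ for the van still solve the
equations, but they are not the least solution, and no finite tree realises
them.

\end{document}
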